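# A short proof that stochastic replicator dynamics in zero-sum games has only pure invariant measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Engel and Piliouras showed that, for replicator dynamics with multiplicative noise in a two-player zero-sum game, every invariant probability measure is a mixture of Dirac measures at pure strategy profiles. They also determined which of these measures attract the interior. We give a short and elementary proof of their theorem. If the growth rates of the strategies are weighted by the mean of the invariant measure itself, the payoffs cancel, and what remains is a noise term that can vanish only at a corner. The statements on attraction then reduce to the sign of one number per corner. No persistence theory or genericity assumption is needed. We also correct the explicit large-noise bound of the original statement in one case.

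## 1. Introduction

Zero-sum games are a standard test of whether learning leads to equilibrium. Deterministic replicator dynamics passes this test only on average. If the game has a fully mixed Nash equilibrium, the cross entropy relative to it is conserved and the orbits are recurrent. Otherwise they approach the face spanned by the equilibrium strategies [15].

Noise destroys the conservation law. Engel and Piliouras [6, Theorem 4.3] proved that all stationary mass then sits at pure strategy profiles, however weak the noise is. Their proof applies a nonpersistence theorem of Benaïm and Strickler [3]. It separates three cases, according to the position of the equilibrium and the size of the noise. It also uses anti-equilibria, a lemma on their supports in generic games, a combination of three Lyapunov functions, a splitting of the boundary into four branches, and an iteration over faces. Yet the description of the invariant measures mentions no equilibrium, which suggests a question:

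*Can the invariant measures be found directly from the zero-sum property, without solving the game?*

**Our results.** They can. We take the cross entropy relative to the *mean of the unknown invariant measure* instead of an equilibrium. This identifies the invariant measures in a few lines, for all games and all noise levels at once. One formula, evaluated at the corners, then gives the statements on attraction, and a single monomial shows that every corner is accessible. None of the devices listed above is used. Besides basic Itô calculus, we use only the existence of a strictly complementary equilibrium in a matrix game, and only for the statements on attraction.

Theorem 4.3 below covers all four parts of the theorem in [6], under the same hypotheses. Two points in the original statement need care.

* "Attracting" is defined in [6] relative to a Lyapunov function that is left unspecified, and the choice matters (Section 5.2). We prove all parts with one and the same function. For the generic games treated in [6], we also prove that small noise gives almost sure convergence to the equilibrium face (Proposition 4.4).
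* The explicit large-noise inequality of [6] can fail to be sufficient when one equilibrium strategy is pure and the other is not fully mixed (Section 5.3). We prove that it is sufficient in every other case, and give a bound that is valid without exception.

## 2. Related Work

**Stochastic replicator dynamics.** The model is a two-population version of that of Foster and Young [7]. Mertikopoulos and Viossat [14] studied the special case (4.3) and showed that large noise can stabilize states that are not equilibria.

The closest antecedent of our main step is due to Hofbauer and Imhof [11, Corollary 3.5]. For the one-population model of Fudenberg and Harris [8] with an antisymmetric modified payoff matrix, they exclude positive recurrence by combining the mean of the invariant law with the vanishing of growth rates. Step 1 of our proof carries that idea over to two populations, to every face, and to possibly degenerate noise.

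That a type which is present has zero mean growth rate (Lemma 4.1) is standard in stochastic persistence [10, 17]. The stationarity argument we give for it is essentially that of [16, Lemma 2].

**Learning in zero-sum games.** Bailey, Nagarajan and Piliouras [1, Theorem 10] proved a discrete-time analogue of part (a). They work face by face and distinguish whether the face has an interior equilibrium. Cauvin, Legacci and Mertikopoulos [5] study noisy regularized learning, whose drift differs from the one here. Following Imhof [13], they use a Lyapunov function with a large parameter to show that each player comes close to some pure strategy. Lemma 4.2 adapts this device to a prescribed corner. Proposition 4.4 rests on the familiar link between time averages and equilibria [4, 11, 12], which is also noted in [6, Appendix C].

## 3. Zero-sum games

Let $n,m\ge2$, and let the payoff matrices be $A\in\mathbb R^{n\times m}$ and $B=-A^\top$. Write $\overline{\mathcal D}$ for the set of mixed strategy profiles $z=(x,y)$, write $\mathcal D$ for the fully mixed ones, and put $\partial\mathcal D=\overline{\mathcal D}\setminus\mathcal D$. The *corners* are $v_{k,l}=(e_k,e_l)$. An *open face* is the set of all profiles with prescribed supports of $x$ and $y$. The open faces form a finite partition of $\overline{\mathcal D}$, and each corner is an open face.

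Adding a constant to all entries of $A$ does not change the dynamics. As in [6], we therefore normalize the value of the game to zero. Fix a Nash equilibrium $(p,q)$ of maximal support, with supports $I$ and $J$, and put

$$\alpha=-Aq,\qquad \beta=A^\top p .$$

Both vectors are nonnegative, $\alpha$ vanishes on $I$, and $\beta$ vanishes on $J$. If $(p,q)$ is not interior, let

$$\Delta_{\partial,1}=\{(x,y)\in\overline{\mathcal D}:\ \operatorname{supp}x\subset I,\ \operatorname{supp}y\subset J\},$$

and let $\gamma_-$ and $\gamma_+$ be the smallest and largest of the numbers $\alpha_i$ ($i\notin I$) and $\beta_j$ ($j\notin J$).

The classical strict complementarity theorem [9] says that every matrix game has an equilibrium with $p_i+\alpha_i>0$ and $q_j+\beta_j>0$ for all $i,j$. Such an equilibrium has maximal support, because every equilibrium $(p',q')$ satisfies $p'\cdot\alpha=q'\cdot\beta=0$. So, as in [6], one may choose $(p,q)$ with $\gamma_->0$. This choice does not affect $\Delta_{\partial,1}$, and serves only to make the small-noise threshold positive.

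## 4. SDE model for stochastic replicator dynamics

Let $Z_t=(X(t),Y(t))$ be the solution in $\overline{\mathcal D}$ of the Itô equation

$$
\begin{aligned}
dX_i&=X_i\big((AY)_i-X^\top AY\big)\,dt+X_i\,R_i(Z)\,dW,\\
dY_j&=Y_j\big(X^\top AY-(A^\top X)_j\big)\,dt+Y_j\,S_j(Z)\,d\tilde W .
\end{aligned}\tag{4.1}
$$

Here $W$ and $\tilde W$ are independent Brownian motions in $\mathbb R^n$ and $\mathbb R^m$. The vectors $R_i$ and $S_j$ are the rows of Lipschitz matrix functions on $\overline{\mathcal D}$ with $x^\top R=0$ and $y^\top S=0$. Of the ellipticity assumption in [6], we need only

$$R_i(z)=0\iff x_i=1,\qquad S_j(z)=0\iff y_j=1. \tag{4.2}$$

We measure the size of the noise by

$$\rho_-=\tfrac12\min_{i\ne k,\ j\ne l}\min\big\{|R_i(v_{k,l})|^2,\ |S_j(v_{k,l})|^2\big\},\qquad
\rho_+=\tfrac12\max_{i,z}|R_i(z)|^2+\tfrac12\max_{j,z}|S_j(z)|^2 .$$

In terms of the ellipticity constant $\xi$ of [6], we have $\rho_-\ge\xi/2$.

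The principal example, with intensities $\sigma_k,\eta_l>0$, is

$$R_{ik}=\sigma_k(\delta_{ik}-x_k),\qquad S_{jl}=\eta_l(\delta_{jl}-y_l). \tag{4.3}$$

Here $|R_i|^2=\sigma_i^2(1-x_i)^2+\sum_{k\ne i}\sigma_k^2x_k^2$, so that

$$\tfrac12|R_i|^2\le\sigma_{\max}^2\ \text{ everywhere},\qquad \tfrac12|R_i(v_{k,l})|^2\ge\sigma_{\min}^2\ \text{ for } i\ne k. \tag{4.4}$$

The same bounds hold for $S$ with $\eta$ in place of $\sigma$.

### 4.1 Basic notions on Markov processes

Write $\mu(f)=\int f\,d\mu$. A probability measure $\mu$ is *invariant* if $Z_0\sim\mu$ implies $Z_t\sim\mu$ for all $t$. It is *ergodic* if, in addition, every bounded measurable function fixed by the transition semigroup is $\mu$-a.s. constant. A set is *accessible* from $\mathcal D$ if, for each of its neighbourhoods $U$ and each $z\in\mathcal D$, there is a $t$ with $\mathbb P_z(Z_t\in U)>0$.

Let $\mathcal L$ be the generator. Let $V$ be a function on $\mathcal D$ that tends to infinity at $\partial\mathcal D$ and for which $H=\mathcal LV$ extends continuously to $\overline{\mathcal D}$. Following [6], an ergodic measure $\mu$ on $\partial\mathcal D$ is *attracting* if $\mu(H)>0$ and its support is accessible from $\mathcal D$. It is *repelling* if $\mu(H)<0$.

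### 4.2 Growth rates and the generator

Define the continuous functions

$$\lambda_i=(Ay)_i-x^\top Ay-\tfrac12|R_i|^2,\qquad \tilde\lambda_j=x^\top Ay-(A^\top x)_j-\tfrac12|S_j|^2 .$$

By (4.1), $X_i$ is a stochastic exponential:

$$X_i(t)=X_i(0)\exp\Big(\int_0^t\lambda_i(Z_s)\,ds+M_i(t)\Big),\qquad M_i(t)=\int_0^tR_i(Z_s)\,dW_s. \tag{4.5}$$

Since $R_i$ is bounded, $M_i(t)/t\to0$ almost surely. The same holds for $Y_j$ with $\tilde\lambda_j$ and $S_j$. In particular, the process stays forever in the open face where it starts.

For any profile $(a,b)\in\overline{\mathcal D}$, consider the cross entropy

$$V_{a,b}=-\sum_ia_i\ln x_i-\sum_jb_j\ln y_j .$$

By (4.5), $\mathcal LV_{a,b}$ is the restriction to $\mathcal D$ of the continuous function

$$H_{a,b}:=-\sum_ia_i\lambda_i-\sum_jb_j\tilde\lambda_j\;=\;x^\top Ab-a^\top Ay+K_{a,b}, \tag{4.6}$$

where

$$K_{a,b}=\tfrac12\sum_ia_i|R_i|^2+\tfrac12\sum_jb_j|S_j|^2\ \ge0 .$$

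If $(a,b)\in\mathcal D$, then $V_{a,b}$ tends to infinity at all of $\partial\mathcal D$.

### 4.3 Locating the invariant measures

**Lemma 4.1.** *Let $\mu$ be invariant, and let $F$ be an open face with supports $I',J'$ and $\mu(F)>0$. Then $\nu=\mu(\,\cdot\mid F)$ satisfies $\nu(\lambda_i)=\nu(\tilde\lambda_j)=0$ for all $i\in I'$ and $j\in J'$.*

*Proof.* The process neither enters nor leaves $F$, so $\nu$ is invariant. Let $Z_0\sim\nu$ and $i\in I'$. The random variable $\ln X_i(t)$ is finite and its law does not depend on $t$. Hence $t^{-1}\ln X_i(t)\to0$ in probability. By (4.5), also $t^{-1}\int_0^t\lambda_i(Z_s)\,ds\to0$ in probability. These averages are uniformly bounded and have expectation $\nu(\lambda_i)$, so $\nu(\lambda_i)=0$. The same argument applies to $\tilde\lambda_j$. ∎

**Lemma 4.2.** *Every corner is accessible from $\mathcal D$.*

*Proof.* Let $U$ be an open neighbourhood of $v_{k,l}$, and let $f=(x_ky_l)^N$ with $N\in\mathbb N$. Itô's formula gives

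$$\mathcal Lf=\Big(N(\lambda_k+\tilde\lambda_l)+\tfrac{N^2}{2}\big(|R_k|^2+|S_l|^2\big)\Big)f .$$

By (4.2), $|R_k|^2+|S_l|^2$ is bounded away from zero on the compact set $\overline{\mathcal D}\setminus U$. So $\mathcal Lf\ge f$ there once $N$ is large. Suppose that $z\in\mathcal D$ and $\mathbb P_z(Z_t\in U)=0$ for all $t$. Then $\frac{d}{dt}\mathbb E_zf(Z_t)\ge\mathbb E_zf(Z_t)$, so $\mathbb E_zf(Z_t)\ge e^tf(z)\to\infty$. This contradicts $f\le1$. ∎

**Theorem 4.3** (Engel and Piliouras). *Consider (4.1) under assumption (4.2). Let attraction and repulsion refer to $V=V_{a,b}$, for any $(a,b)\in\mathcal D$ sufficiently close to $(p,q)$.*

**(a)** *Every invariant probability measure is (i) supported on $\partial\mathcal D$ and (ii) a convex combination of the measures $\delta_{v_{k,l}}$. These Dirac measures are exactly the ergodic measures.*

**(b)** *If $(p,q)$ is interior, every $\delta_{v_{k,l}}$ is attracting.*

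**(c)** *Suppose that there is no interior equilibrium.*

* *(i) For large noise, namely $\rho_->\gamma_+$, every $\delta_{v_{k,l}}$ is attracting.*
* *(ii) For small noise, namely $\rho_+<\gamma_-$, the attracting measures are exactly the $\delta_{v_{k,l}}$ with $v_{k,l}\in\Delta_{\partial,1}$. All other ergodic measures are repelling.*

**(d)** *For model (4.3), the conclusion of (c)(i) holds if*

$$\frac{\sigma_{\min}^2}{2n}\min_{i\in I}p_i+\frac{\eta_{\min}^2}{2m}\min_{j\in J}q_j>\max_i\alpha_i+\max_j\beta_j, \tag{4.7}$$

*except possibly when one of $p,q$ is pure and the other is not fully mixed. It holds without exception if $\min\{\sigma_{\min}^2,\eta_{\min}^2\}>\gamma_+$. The conclusion of (c)(ii) holds if*

$$\gamma_->\tfrac n2\sigma_{\max}^2+\tfrac m2\eta_{\max}^2. \tag{4.8}$$

Inequalities (4.7) and (4.8) are the two conditions of [6], written for a game of value zero. In case (b) one may take $(a,b)=(p,q)$, which is the choice made there.

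*Proof.* **1. Invariant measures.** Take $\mu$, $F$ and $\nu$ as in Lemma 4.1, and let $(\bar x,\bar y)$ be the mean of $\nu$. Its supports are $I'$ and $J'$, so the lemma gives $\nu(H_{\bar x,\bar y})=0$. Integrating the right-hand side of (4.6), we obtain

$$0=\bar x^\top A\bar y-\bar x^\top A\bar y+\nu(K_{\bar x,\bar y})=\nu(K_{\bar x,\bar y}).$$

Hence $K_{\bar x,\bar y}$ vanishes at some point of $F$. By (4.2), that point has $x_i=1$ for all $i\in I'$ and $y_j=1$ for all $j\in J'$. So $F$ is a corner, and $\mu$ is carried by the corners.

Corners are neither entered nor left. Their Dirac measures are therefore ergodic, and no proper mixture of them is. This proves (a).

**2. Corners in the support of the equilibrium.** By (a) and Lemma 4.2, it remains to find the sign of $H_{a,b}$ at each corner. From (4.6),

$$H_{p,q}(v_{k,l})=K_{p,q}(v_{k,l})-\alpha_k-\beta_l. \tag{4.9}$$

Whenever this number is nonzero, $H_{a,b}(v_{k,l})$ has the same sign for $(a,b)$ close to $(p,q)$.

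Let $k\in I$ and $l\in J$. Then (4.9) equals $K_{p,q}(v_{k,l})$, which is positive by (4.2) unless $(p,q)=v_{k,l}$. In the latter case, at this corner,

$$\lambda_i=-\alpha_i-\tfrac12|R_i|^2\le0,\qquad \tilde\lambda_j=-\beta_j-\tfrac12|S_j|^2\le0,$$

with strict inequality for $i\ne k$ and $j\ne l$. Then $H_{a,b}(v_{k,l})>0$ for every $(a,b)\in\mathcal D$. In both cases $\delta_{v_{k,l}}$ is attracting. This proves (b), and settles the corners of $\Delta_{\partial,1}$ in (c) and (d).

**3. The other corners.** Let $k\notin I$ or $l\notin J$. By (4.9),

$$\big[(1-p_k)\rho_--\alpha_k\big]+\big[(1-q_l)\rho_--\beta_l\big]\ \le\ H_{p,q}(v_{k,l})\ \le\ \rho_+-\gamma_- .$$

The upper bound gives (c)(ii). If $\rho_->\gamma_+$, the first bracket is nonnegative for $k\in I$ and positive for $k\notin I$, and likewise for the second. This gives (c)(i).

For model (4.3), the bounds (4.4) give $\rho_-\ge\min\{\sigma_{\min}^2,\eta_{\min}^2\}$ and $\rho_+\le\sigma_{\max}^2+\eta_{\max}^2$. Since $n,m\ge2$, the last two assertions of (d) follow from (c).

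Finally, assume (4.7) and that we are not in the exceptional case. Then $p\ne e_k$, for otherwise $p$ would be pure and $l\notin J$. Similarly $q\ne e_l$. Hence $1-p_k\ge\min_{i\in I}p_i$ and $1-q_l\ge\min_{j\in J}q_j$. By (4.4) and (4.7),

$$K_{p,q}(v_{k,l})\ge(1-p_k)\sigma_{\min}^2+(1-q_l)\eta_{\min}^2>\alpha_k+\beta_l ,$$

so (4.9) is positive. ∎

This completes the proof of the theorem. In [6], part (c)(ii) is also interpreted as convergence of trajectories to $\Delta_{\partial,1}$. We now prove that version for games with a unique equilibrium, which include the generic games used in [6]. Section 5.3 shows that it can fail without uniqueness.

**Proposition 4.4.** *Suppose that $(p,q)$ is the only equilibrium and is not interior. There is a $\rho_0>0$, depending only on $A$, with the following property. If $\rho_+\le\rho_0$ and $Z_0\in\mathcal D$, then almost surely*

$$\limsup_{t\to\infty}\frac{\ln X_i(t)}t\le-\frac{\gamma_-}2\quad(i\notin I),\qquad \limsup_{t\to\infty}\frac{\ln Y_j(t)}t\le-\frac{\gamma_-}2\quad(j\notin J).$$

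*In particular, $Z_t$ approaches $\Delta_{\partial,1}$ exponentially fast.*

*Proof.* By uniqueness and strict complementarity, $\gamma_->0$. As $\rho\downarrow0$, the compact sets

$$E(\rho)=\{(x,y,w)\in\overline{\mathcal D}\times\mathbb R:\ (Ay)_i-\rho\le w\le(A^\top x)_j+\rho\ \text{ for all } i,j\}$$

decrease to $E(0)=\{(p,q,0)\}$. We can therefore choose $\rho_0>0$ such that, on $E(\rho_0)$, the numbers $(Ay)_i-w$ for $i\notin I$ and $w-(A^\top x)_j$ for $j\notin J$ are at most $-\gamma_-/2$.

Let $(\bar x_t,\bar y_t,w_t)$ be the average of $(X,Y,X^\top AY)$ over $[0,t]$. By (4.5), almost surely and for every $i$,

$$(A\bar y_t)_i-w_t-\rho_++o(1)\ \le\ \frac{\ln X_i(t)}t\ \le\ (A\bar y_t)_i-w_t+o(1).$$

The same holds for $Y_j$, with $w_t-(A^\top\bar x_t)_j$ in place of $(A\bar y_t)_i-w_t$. The logarithms are nonpositive, so the lower bounds place every limit point of the bounded family $(\bar x_t,\bar y_t,w_t)$ in $E(\rho_0)$. The upper bounds then give the claim. ∎

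**Remark 4.5.** The sign of $H$ has a direct meaning for trajectories. For $Z_0\in\mathcal D$, (4.5) gives almost surely

$$\frac{V(Z_t)}t=\frac1t\int_0^tH(Z_s)\,ds+o(1).$$

(i) Since $V\ge0$, a corner with a repelling Dirac measure is almost surely not the limit of $Z_t$.

(ii) For a Feller process on a compact space, almost surely every weak limit point of the empirical occupation measures is invariant (see, e.g., [2]). With part (a), this gives $\liminf_t V(Z_t)/t\ge\min_{k,l}H(v_{k,l})$. In cases (b) and (c)(i), this is the escape to the boundary that [6] obtains from [3].

## 5. Examples

We use model (4.3) with all $\sigma_k=\sigma$ and all $\eta_l=\eta$. At the corner $v_{k,l}$ we then have $\lambda_k=\tilde\lambda_l=0$ and

$$\lambda_i=A_{il}-A_{kl}-\sigma^2\quad(i\ne k),\qquad \tilde\lambda_j=A_{kl}-A_{kj}-\eta^2\quad(j\ne l). \tag{5.1}$$

### 5.1 Matching Pennies

For $A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix}$ we have $p=q=(\frac12,\frac12)$ and $\alpha=\beta=0$. Formula (4.9) equals $(\sigma^2+\eta^2)/2$ at every corner, so all four Dirac measures are attracting.

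### 5.2 A game without interior Nash equilibrium

As in [6], add the third row $(-2,-2)$ to Matching Pennies. Then $p=(\frac12,\frac12,0)$, $q=(\frac12,\frac12)$ and $\alpha_3=2$, so

$$H_{p,q}(v_{3,l})=\sigma^2+\tfrac12\eta^2-2 .$$

The two new corners change from repelling to attracting when $\sigma^2+\frac12\eta^2$ passes $2$.

This game also shows why $V$ has to be specified. By (5.1), $H_{e_3,e_2}(v_{3,1})=\eta^2>0$. So for $(a,b)\in\mathcal D$ close to $(e_3,e_2)$, the measure $\delta_{v_{3,1}}$ is attracting relative to $V_{a,b}$, however small the noise is. Part (c)(ii) would therefore be false if $V$ could be chosen freely for each measure.

### 5.3 Two counterexamples

**The exception in (d) is needed.** Let

$$A=\begin{pmatrix}0&1\\-1&11\end{pmatrix},\qquad\sigma=3,\qquad\eta=\tfrac12 .$$

The unique equilibrium is $(e_1,e_1)$, the value is zero, and $\alpha=\beta=(0,1)$. Condition (4.7) holds, since $\frac94+\frac1{16}>2$. At $v_{1,2}$, however, (5.1) gives $\lambda_2=1$ and $\tilde\lambda_1=\frac34$, so both absent strategies invade. Thus $\delta_{v_{1,2}}$ is not attracting for any nonnegative combination of the functions $-\ln x_i$ and $-\ln y_j$. These combinations include every Lyapunov function used in [6].

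**Uniqueness is needed in Proposition 4.4.** Let

$$A=\begin{pmatrix}0&0\\1&-2\\-2&1\end{pmatrix},\qquad 0<\sigma<1,\qquad\eta>0 .$$

The equilibria are given by $p=e_1$ and $q_1\in[\frac13,\frac23]$, so $\Delta_{\partial,1}=\{x=e_1\}$. On this face,

$$\tilde\lambda_1+\tilde\lambda_2=-\eta^2(y_1^2+y_2^2)\le-\eta^2/2 .$$

Start in $\mathcal D$ and consider the event $X(t)\to e_1$. On this event, (4.5) gives $Y_1Y_2\to0$ almost surely. By continuity of paths, $Z_t$ then converges to $v_{1,1}$ or to $v_{1,2}$. But $\lambda_2(v_{1,1})=\lambda_3(v_{1,2})=1-\sigma^2>0$, so (4.5) would make $X_2$ or $X_3$ unbounded. Convergence to $\Delta_{\partial,1}$ therefore has probability zero, however small the noise is.

## 6. Conclusion

The concentration of invariant measures on pure profiles comes from one cancellation. In a stationary regime, each strategy in use has zero mean growth rate. When these rates are weighted by the mean strategies of the regime, the payoffs of the two players cancel and only the Itô correction is left. That correction can vanish only at a corner. Nash equilibria enter afterwards, through the comparison (4.9) between the noise at a corner and the payoff lost there against equilibrium play.
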